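\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\def\refmark{\par\vskip 2mm\noindent\hangindent=20pt\hangafter=1}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\qed}{\hfill$\square$\medskip}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}

\begin{document}

\begin{center}
{\LARGE\bf A Sharp Gini Threshold for Individual\\[2mm] Treatment Effects on the Circle}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}{\Large\bf Abstract}\end{center}
For a linear outcome, the distributions of the two potential outcomes determine the mean of the individual treatment effects. We show that, for a circular outcome, all information about the location of these effects disappears at a sharp threshold. Let $G$ denote the Gini coefficient of a circular density. If $G(f_0)+G(f_1)+G(h)\le1$, then potential outcomes with densities $f_0$ and $f_1$ can be coupled so that the individual effect has density $h$, whatever the shapes and locations of the three densities. The constant $1$ is best possible for every triple of rearrangement classes. For symmetric unimodal laws, the inequality is necessary and sufficient for the individual effects to be able to center exactly opposite to the average direction treatment effect. We also prove an exact version for finite populations whose outcomes are recorded on a dial with $m$ positions, $m$ large. Below the threshold, a single congruence is the only restriction on the list of individual effects. The sharp threshold is $1$ for prime $m$ and $1/2$ for even $m$.

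\section{Introduction}

\textit{Circular data} record a direction or a position within a cycle, such as a compass bearing or the time of falling asleep (Fisher, 1993). A treatment changes such an outcome by rotating it, and different individuals may be rotated by different angles. Wu (2025) brought these outcomes into the counterfactual framework. He defined the average direction treatment effect (ADTE) as the angle between the two counterfactual mean directions, and estimated it by inverse probability weighting.

The ordinary average treatment effect has two meanings: it is a difference of means, and it is the mean of the individual effects. The ADTE has the first meaning by construction, as do the contrasts of Fr\'echet means in Kurisu et al.\ (2024). To conclude that a treatment tends to delay individuals, one needs some form of the second. This raises the question of which distributions of individual rotations are compatible with given outcome distributions. For linear outcomes, the corresponding question has been approached through bounds on particular features of the effect distribution (Makarov, 1982; Heckman et al., 1997; Fan and Park, 2010). There, at most one translate of a given effect distribution is compatible with integrable outcomes.

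In this article, we show that on the circle \textit{every} rotation of an effect distribution can be compatible, and we find the threshold at which this happens. It suffices that the Gini coefficients of the two outcome densities and of the effect density add up to at most one (Theorem \ref{main}). For von Mises, wrapped Cauchy, wrapped normal and all other symmetric unimodal laws, this condition is also necessary (Theorem \ref{unimodal}). We then consider finite populations, where individuals cannot be split and a coupling must be a matching. The Gini criterion persists, subject to one congruence (Theorem \ref{finite}).

Two lines of work are closest to ours. The first is joint mixability on the real line: Wang and Wang (2016) determined when variables with monotone densities can have a constant sum, and Pebody (2018) proved a discrete counterpart. We reduce arbitrary densities on the circle to their setting, by rearranging dual potentials with a sumset inequality. Basu et al.\ (2019) used a rearrangement of this kind for cutting planes in integer programming.

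The second line begins with Hall (1952), who solved the finite population problem when each arm takes every value exactly once. M\"uyesser and Pokrovskiy (2025) treated three random-like sets. Lu et al.\ (2027) found the sharp density threshold for three arbitrary sets in a finite group. These two results concern lists without repeated values, so the population can be no larger than the dial. Theorem \ref{finite} allows any population size and arbitrary multiplicities in all three lists.

Section \ref{sec2} sets up the identification problem, and Section \ref{sec3} states the results. Section \ref{sec4} evaluates the threshold in two families, and Section \ref{sec5} concludes. The proofs are in the Supporting Information.

\section{Individual Treatment Effects for Circular Outcome}\label{sec2}

\subsection{Circular Random Variables}

Let $\T=\mathbb{R}/2\pi\Z$, and let $\|\theta\|\in[0,\pi]$ be the arc distance from $\theta$ to $0$. Densities are taken with respect to the uniform probability measure $\lambda$, so the uniform density equals $1$. The mean resultant length $\rho$ and the mean direction $\mu$ of $\Theta$ are given by $E(e^{i\Theta})=\rho e^{i\mu}$.

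The \textit{Gini coefficient} of a density $f$ is
\begin{equation}\label{gini}
G(f)\triangleq\frac12\iint|f(x)-f(y)|\,d\lambda(x)\,d\lambda(y)
=1-\iint\min\{f(x),f(y)\}\,d\lambda(x)\,d\lambda(y).
\end{equation}
It equals $1-\ell$ for the uniform law on a set of measure $\ell$. Let $f^*$ be the nonincreasing density on $(0,1)$ whose values have the same distribution as those of $f$. Two densities with the same $f^*$ are \textit{rearrangements} of each other. By (\ref{gini}),
\begin{equation}\label{meanrank}
\int_0^1tf^*(t)\,dt=\frac{1-G(f)}2 .
\end{equation}
We call $f$ \textit{symmetric unimodal} with center $\mu$ if $f(\theta)$ is a nonincreasing function of $\|\theta-\mu\|$. Unless $f$ is uniform, the center is the mean direction. For such a density, $\|\Theta-\mu\|/\pi$ has density $f^*$, and hence
\begin{equation}\label{deviation}
G(f)=1-\frac2\pi E\|\Theta-\mu\| .
\end{equation}

\subsection{Counterfactual Framework for Individual Rotations}

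We observe a binary treatment $A$, covariates $\mathbf X$ and an outcome $\Theta$. The potential outcomes $\Theta^{(0)}$ and $\Theta^{(1)}$ have mean directions $\mu^{(0)}$ and $\mu^{(1)}$, and the ADTE is $\tau=\mu^{(1)}-\mu^{(0)}$. Our target is the law of the \textit{individual effect}
$$\Delta\triangleq\Theta^{(1)}-\Theta^{(0)}\in\T .$$
We work under the usual conditions.
\begin{itemize}
\item[(C1)] \textit{Consistency}: $\Theta=\Theta^{(A)}$.
\item[(C2)] \textit{Strong ignorability}: $A$ and $(\Theta^{(0)},\Theta^{(1)})$ are independent given $\mathbf X$.
\item[(C3)] \textit{Overlap}: $0<P(A=1\mid\mathbf X)<1$.
\item[(C4)] Given $A=a$ and $\mathbf X=\mathbf x$, the outcome has a density $f_a(\cdot\mid\mathbf x)$.
\end{itemize}
A density $h$ is \textit{compatible} with $(f_0,f_1)$ if some pair $(\Theta^{(0)},\Theta^{(1)})$ has marginal densities $f_0,f_1$ and a difference $\Delta$ with density $h$. The following standard fact shows that compatibility is all that the data can establish.

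\begin{lemma}\label{ident}
Fix a law of $(A,\mathbf X,\Theta)$ satisfying (C3) and (C4). There is a model that satisfies (C1) and (C2), generates this law, and gives $\Delta$ the conditional density $h(\cdot\mid\mathbf x)$, if and only if $h(\cdot\mid\mathbf x)$ is compatible with $(f_0(\cdot\mid\mathbf x),f_1(\cdot\mid\mathbf x))$ for almost every $\mathbf x$.
\end{lemma}

We therefore drop $\mathbf x$ from the notation. All quantities below refer to one covariate stratum, or to a randomized experiment without covariates.

\section{Theoretical Results}\label{sec3}

\subsection{The Gini Threshold}

For three densities $f_0,f_1,h$, put
$$\Gamma\triangleq G(f_0)+G(f_1)+G(h).$$

\begin{theorem}\label{main}
Let $f_0,f_1,h$ be any densities on $\T$.
\begin{itemize}
\item[(i)] If $\Gamma\le1$, then $h$ is compatible with $(f_0,f_1)$.
\item[(ii)] If $\Gamma<1$ and the three densities are continuous and positive, then the pair $(\Theta^{(0)},\Theta^{(1)})$ can be given a continuous positive joint density.
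\item[(iii)] If $\Gamma>1$, then some rearrangements of $f_0,f_1,h$ are not compatible.
\end{itemize}
Part (i) holds on every compact connected metrizable group, with $\lambda$ the Haar probability measure and $\Delta=\Theta^{(1)}(\Theta^{(0)})^{-1}$.
\end{theorem}

By (i) and (iii), $\Gamma\le1$ is the weakest sufficient condition that is invariant under rearrangement. By (ii), excluding degenerate joint laws does not remove the ambiguity. The last assertion covers vectors of angles and three-dimensional orientations.

For the standard circular models, rotating $h$ is already as demanding as rearranging all three densities.

\begin{theorem}\label{unimodal}
Let $f_0,f_1,h$ be symmetric unimodal with centers $\mu^{(0)},\mu^{(1)},\nu$, and let $\tau=\mu^{(1)}-\mu^{(0)}$. The following are equivalent:
\begin{itemize}
\item[(i)] every rotation of $h$ is compatible with $(f_0,f_1)$;
\item[(ii)] the rotation of $h$ with center $\tau+\pi$ is compatible with $(f_0,f_1)$;
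\item[(iii)] $\Gamma\le1$.
\end{itemize}
If $\Gamma>1$ and $h$ is compatible, then
\begin{equation}\label{arcbound}
\|\nu-\tau\|\le\pi\Big\{1-\sqrt{(\Gamma-1)/2}\Big\}.
\end{equation}
\end{theorem}

A weakly concentrated von Mises density has an arbitrarily small Gini coefficient, and every nonuniform density has a positive one. The two theorems therefore give a criterion that involves identified quantities only.

\begin{corollary}\label{cor}
If $G(f_0)+G(f_1)<1$, then every direction is the mean direction of a compatible von Mises law. If $f_0,f_1$ are symmetric unimodal and $G(f_0)+G(f_1)\ge1$, then no nonuniform symmetric unimodal density with center $\tau+\pi$ is compatible.
\end{corollary}

\subsection{Finite Populations}

Now let $N$ individuals have potential outcomes on a dial with $m$ equally spaced positions, identified with $\Z_m$. Suppose that we know the unordered lists $(a_1,\dots,a_N)$ and $(b_1,\dots,b_N)$ of control and treated outcomes. A list $(d_1,\dots,d_N)$ of effects is \textit{realizable} if the three lists can be reordered so that $b_j-a_j=d_j$ for every $j$. This requires
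\begin{equation}\label{congruence}
\sum_{j=1}^Nd_j\equiv\sum_{j=1}^Nb_j-\sum_{j=1}^Na_j\pmod m,
\end{equation}
which is what remains on a dial of the linear identity for the average effect. If $x$ occurs $n(x)$ times in a list, the histogram of that list has Gini coefficient
$$G=\frac1{2mN}\sum_{x,y\in\Z_m}|n(x)-n(y)| .$$
Again $\Gamma$ denotes the sum of the three coefficients.

\begin{theorem}\label{finite}
For every $\varepsilon>0$ there is $m_0$ such that the following holds for all $m\ge m_0$ and all $N$. Suppose that
\begin{itemize}
\item[(i)] $m$ is prime and $\Gamma\le1-\varepsilon$, or
\item[(ii)] $m$ is arbitrary and $\Gamma\le1/2-\varepsilon$.
\end{itemize}
Then $(d_1,\dots,d_N)$ is realizable if and only if (\ref{congruence}) holds. The constant $1$ cannot be increased for prime $m$, and the constant $1/2$ cannot be increased for even $m$.
\end{theorem}

Any list can be made to satisfy (\ref{congruence}) by changing one entry. Thus, below the threshold, the effects of all individuals but one can be prescribed. The smaller constant for even $m$ comes from parity, which has no counterpart on the connected circle.

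For lists without repetitions, $\Gamma=3(1-N/m)$, and (i) gives the threshold $N/m=2/3$ of Lu et al.\ (2027) for groups of prime order. For such lists and composite $m$, their theorem is stronger than (ii). The threshold in (ii) is attained by lists with repetitions.

\section{Numerical Studies}\label{sec4}

\subsection{Wrapped Cauchy Outcomes}

Inserting the Fourier series of $\|\theta\|$ in (\ref{deviation}) shows that the wrapped Cauchy law with mean resultant length $\rho$ has
$$G=\frac8{\pi^2}\sum_{k\text{ odd}}\frac{\rho^k}{k^2}.$$
Let both arms be wrapped Cauchy with length $\rho$. By Theorem \ref{unimodal}, a wrapped Cauchy effect with length $r$ can be centered opposite to the ADTE exactly when $r\le r_{\max}$, where $r_{\max}$ solves $\Gamma=1$. Evaluating the series gives the following values.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$\rho$&0.2&0.3&0.4&0.5\\
\midrule
$G(f_0)=G(f_1)$&0.163&0.246&0.330&0.418\\
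$r_{\max}$&0.77&0.60&0.41&0.20\\
\bottomrule
\end{tabular}
\end{center}
The transition in Corollary \ref{cor} occurs at $\rho\approx0.59$.

\subsection{Uniform Outcomes on Arcs}

Let $f_0,f_1,h$ be uniform on arcs. If the arcs have a total length of at least two full turns, then $\Gamma\le1$ and the effect can have any center. If the total length is smaller, no center other than $\tau$ is possible (Appendix \ref{appC}). For example, let a daily event be uniform over a 16-hour window in each arm. Individual shifts that are uniform over a 16-hour window can be centered anywhere on the clock. Shifts that are uniform over any shorter window must be centered at the ADTE.

\section{Summary}\label{sec5}

The ADTE is an identified contrast between two distributions. Whether it also locates the individual effects depends on concentration, and the relevant measure of concentration is the Gini coefficient. When the two outcome coefficients sum to less than one, the mean direction of the individual effects is unrestricted by the data, and any statement about it needs an assumption on the dependence between the potential outcomes. One such assumption is that $\Delta$ is independent of $\Theta^{(0)}$, under which its mean direction is $\tau$.

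We have not described all compatible laws with $\Gamma>1$, nor determined the finite population threshold for odd composite $m$. The value of $m_0$ that our proof provides is very large.

\section*{References}

\refmark Basu, A., Conforti, M., Di Summa, M. and Zambelli, G. (2019). Optimal cutting planes from the group relaxations. \textit{Mathematics of Operations Research}, 44. arXiv:1710.07672.

\refmark Fan, Y. and Park, S. S. (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. \textit{Econometric Theory}, 26, 931--951.

\refmark Fisher, N. I. (1993). \textit{Statistical Analysis of Circular Data}. Cambridge University Press.

\refmark Hall, M. (1952). A combinatorial problem on abelian groups. \textit{Proceedings of the American Mathematical Society}, 3, 584--587.

\refmark Heckman, J. J., Smith, J. and Clements, N. (1997). Making the most out of programme evaluations and social experiments. \textit{Review of Economic Studies}, 64, 487--535.

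\refmark Hoory, S., Linial, N. and Wigderson, A. (2006). Expander graphs and their applications. \textit{Bulletin of the American Mathematical Society}, 43, 439--561.

\refmark Kahn, J. (1996). A linear programming perspective on the Frankl--R\"odl--Pippenger theorem. \textit{Random Structures and Algorithms}, 8, 149--157.

\refmark Kahn, J. and Kayll, P. M. (1997). Fractional v.\ integral covers in hypergraphs of bounded edge size. \textit{Journal of Combinatorial Theory, Series A}, 78, 199--235.

\refmark Kemperman, J. H. B. (1964). On products of sets in a locally compact group. \textit{Fundamenta Mathematicae}, 56, 51--68.

\refmark Kurisu, D., Zhou, Y., Otsu, T. and M\"uller, H.-G. (2024). Geodesic causal inference. arXiv:2406.19604.

\refmark Lu, W., Wang, G. and Zhang, Z. (2027). A dense Hall--Paige conjecture. arXiv:2612.44549.

\refmark Makarov, G. D. (1982). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. \textit{Theory of Probability and Its Applications}, 26, 803--806.

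\refmark Montgomery, R. (2019). Spanning trees in random graphs. \textit{Advances in Mathematics}, 356, 106793.

\refmark M\"uyesser, A. and Pokrovskiy, A. (2025). A random Hall--Paige conjecture. \textit{Inventiones Mathematicae}, 240. arXiv:2204.09666.

\refmark Pebody, L. (2018). Proof of a conjecture of Kleinberg--Sawin--Speyer. \textit{Discrete Analysis}, 2018:13.

\refmark Pollard, J. M. (1974). A generalisation of the theorem of Cauchy and Davenport. \textit{Journal of the London Mathematical Society (2)}, 8, 460--462.

\refmark Wang, B. and Wang, R. (2016). Joint mixability. \textit{Mathematics of Operations Research}, 41, 808--826.

\refmark Wu, K.-H. (2025). Causal inference for circular data. arXiv:2507.19889.

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\LARGE\bf Supporting Information}\end{center}

\section{Proof of Lemma \ref{ident}}

Under (C1)--(C3), $f_a(\cdot\mid\mathbf x)$ is the conditional density of $\Theta^{(a)}$, so compatibility is necessary. Conversely, consider the map that sends a law on $\T^2$ to the laws of its two coordinates and of their difference. It is a continuous map between compact metric spaces, so it has a Borel right inverse on its image. We may therefore choose the couplings measurably in $\mathbf x$. Draw $(A,\mathbf X)$ from its given law, draw the potential outcomes from the coupling chosen for $\mathbf X$, and set $\Theta=\Theta^{(A)}$. \qed

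\section{Proof of Theorem \ref{main}}

Reflection preserves $G$. After replacing $\Theta^{(1)}$ by its inverse, the problem becomes symmetric: given three densities, which we now call $f_1,f_2,f_3$, we seek variables with these densities and sum zero.

We use two published results.
\begin{itemize}
\item[(W)] (Wang and Wang, 2016, Theorem 3.2.) Distributions with nonincreasing densities on supports $[0,b_i]$, whose means add up to $c$, admit a coupling with constant sum if and only if $\max_ib_i\le c\le\sum_ib_i-\max_ib_i$.
\item[(K)] (Kemperman, 1964.) Nonempty compact subsets $B,B'$ of a compact connected group satisfy $\lambda(BB')\ge\min\{1,\lambda(B)+\lambda(B')\}$.
\end{itemize}
Let $F_i(t)=\int_0^tf_i^*$. This function is concave, and it is strictly increasing on the support of $f_i^*$. For every Borel set $B$,
\begin{equation}\label{bathtub}
\int_Bf_i\,d\lambda\le F_i(\lambda(B)).
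\end{equation}
Part (ii) of the next lemma is needed only for Theorem \ref{finite}.

\begin{lemma}\label{rank}
There are random variables $T_1,T_2,T_3$ with densities $f_1^*,f_2^*,f_3^*$ such that, almost surely,
\begin{itemize}
\item[(i)] $T_1+T_2+T_3\ge1$, if $\Gamma\le1$;
\item[(ii)] some two of the $T_i$ have sum $1$, if $\Gamma\le1/2$.
\end{itemize}
\end{lemma}

\noindent\textit{Proof.} (i) By (\ref{meanrank}), the means add up to $c=(3-\Gamma)/2\ge1\ge\max_ib_i$. A nonincreasing density on $[0,b_i]$ has mean at most $b_i/2$. Hence $\sum_ib_i-\max_ib_i\ge2c-1\ge c$, and (W) applies.

(ii) Write $f_i^*$ as a mixture of uniform densities, $f_i^*(t)=E[1\{t<\ell_i\}/\ell_i]$, where $\ell_i\in(0,1]$ is random. Then $E\ell_i=1-G(f_i)$. For $0<\ell\le1$,
$$2\ell-1\le\frac{1\{\ell>1/2\}}{\ell}\le3-2\ell,\qquad\frac{(\ell-1/2)_+}{\ell}\ge\ell-\frac12 .$$
It follows that $v_i\triangleq f_i^*(1/2)$ satisfies $|v_i-1|\le2G(f_i)$, and that
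$$\sum_i\int_{1/2}^1f_i^*\ge\frac32-\Gamma\ge1 .$$
For $\{i,j,k\}=\{1,2,3\}$, put $c_{ij}=(v_i+v_j-v_k)/2$. Then $c_{ij}\ge1/2-\Gamma\ge0$ and $c_{ij}+c_{ik}=v_i$.

For each ordered pair $(i,j)$, place mass on the configurations $(T_j,T_i)=(t,1-t)$, $t>1/2$, with density $f_j^*(t)c_{ij}/v_j\le c_{ij}$. (Place none if $v_j=0$.) Together, these six measures use each $f_i^*$ exactly on $(1/2,1)$, and use density at most $v_i\le f_i^*$ on $(0,1/2)$. Their total mass is at least $1$, and we scale it down to $1$. The unused part of $f_k^*$ then has the same mass as the configurations in which $T_k$ is unassigned. Assign $T_k$ from that part. \qed

\step{Part (i).} We use multiplicative notation to cover all groups. Let
$$K=\{(x_1,x_2,x_3):x_1x_2x_3=e\}.$$
The triples of marginals of probability measures on $K$ form a convex, weakly compact set. Suppose that $(f_1,f_2,f_3)$ lies outside it. By the separation theorem, there are continuous functions $\varphi_i$ with
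\begin{equation}\label{separate}
\sum_i\varphi_i(x_i)\ge0\ \text{ on }K,\qquad\sum_i\int\varphi_if_i\,d\lambda<0 .
\end{equation}
Let $q_i$ be the quantile function of $\varphi_i$ under $f_i$. Take $T_i$ from Lemma \ref{rank}(i), so that each $U_i=F_i(T_i)$ is uniform on $(0,1)$.

The compact set $B_i=\{\varphi_i\le q_i(U_i)\}$ has $f_i$-probability at least $U_i$. By (\ref{bathtub}), $\lambda(B_i)\ge T_i>0$ almost surely. Two applications of (K) give $\lambda(B_1B_2B_3)=1$. A compact set of full measure is the whole group, so $B_1\times B_2\times B_3$ meets $K$. Hence $\sum_iq_i(U_i)\ge0$ almost surely. Since $Eq_i(U_i)=\int\varphi_if_i\,d\lambda$, this contradicts (\ref{separate}).

\step{Part (ii).} Choose $\theta>0$ so small that the functions $f_i'=(f_i-\theta)/(1-\theta)$ are densities and their Gini sum $\Gamma/(1-\theta)$ is at most $1$. Part (i) gives a law on the group $K\cong\T^2$ with marginals $f_i'$. Convolve it with a continuous density on $K$ supported close to zero. The result has a continuous density $J$, whose marginals $f_i''$ are uniformly as close to $f_i'$ as we wish. Thus
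$$(1-\theta)J(x)+\theta+(1-\theta)\sum_i\{f_i'(x_i)-f_i''(x_i)\}$$
can be made positive. Under the Haar measure of $K$, the three coordinates are uniform and pairwise independent. The $i$th marginal of this function is therefore $(1-\theta)f_i'+\theta=f_i$.

\step{Part (iii).} Take symmetric unimodal rearrangements of the three densities, with $\nu=\tau+\pi$. They violate (\ref{arcbound}), which is proved next. \qed

\section{Proof of Theorem \ref{unimodal}}\label{appC}

Suppose that $h$ is compatible. Let $Y_1,Y_2,Y_3\in(-1/2,1/2]$ represent $\Theta^{(0)}-\mu^{(0)}$, $\mu^{(1)}-\Theta^{(1)}$ and $\Delta-\nu$, measured in full turns. By symmetry, $S=Y_1+Y_2+Y_3$ has mean zero. After changing all signs if necessary, $S\in d+\Z$, where $d=\|\nu-\tau\|/(2\pi)\le1/2$.

Every $s\in d+\Z$ satisfies
$$|s|\ge2d(1-d)+(2d-1)s,$$
because equality holds at the consecutive points $d-1$ and $d$, and $|s|$ is convex. With (\ref{deviation}), this gives
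$$2d(1-d)\le E|S|\le\sum_iE|Y_i|=\frac{3-\Gamma}4 .$$
Equivalently, $(1-2d)^2\ge(\Gamma-1)/2$. This proves (\ref{arcbound}), and the case $d=1/2$ shows that (ii) implies (iii). Theorem \ref{main}(i) shows that (iii) implies (i), and (i) contains (ii). \qed

For the claim in Section 4.2, let $Y_i$ be uniform on $[-\ell_i/2,\ell_i/2]$, and suppose that $d>0$. Then $p=P(S>0)$ lies in $(0,1)$. Since $ES=0$,
$$E(S;S>0)\ge\max\{pd,(1-p)(1-d)\}\ge p(1-p).$$
On the other hand, $E(Y_i;S>0)\le\ell_ip(1-p)/2$. Therefore $\sum_i\ell_i\ge2$.

\section{Proof of Theorem \ref{finite}}

After negating the treated list, we have three lists of length $N$ with total sum zero. We must partition them into zero-sum triples. Part 1 shows that the Gini condition lets us match almost all entries. Parts 2 and 3 construct a small reserve that absorbs whatever is left, and Part 4 combines the two. The use of a reserve built from small gadgets follows Montgomery (2019). The reduction to pairs $\{x,-x\}$ in Part 3 adapts an idea of M\"uyesser and Pokrovskiy (2025).

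Put $g=1$ in case (i) and $g=1/2$ in case (ii). Throughout, $m$ is large in terms of all fixed constants.

A \textit{vertex} $(i,x)$ has a type $i\in\{1,2,3\}$ and a value $x\in\Z_m$. A \textit{triple} has one vertex of each type, and an \textit{edge} is a triple whose values sum to zero. We write multisets of vertices additively. A multiset is \textit{balanced} if it has equally many vertices of each type. It is \textit{null} if it is balanced and its values sum to zero, and \textit{matchable} if it is a sum of edges.

By (\ref{gini}), every density $f$ and every set $B$ satisfy
\begin{equation}\label{support}
1-G(f)\le\lambda(B)+\int_{B^c}f\,d\lambda .
\end{equation}
Taking $B$ to be the support shows that $N\ge2m/3$ whenever $\Gamma\le1$.

\begin{lemma}\label{count}
Let $B_1,B_2,B_3$ be multisets in $\Z_m$, each with at least $\beta m$ elements. Suppose that two of their supports have total size at least $(1+\beta)m$, or that $m$ is prime and the three supports have total size at least $(1+2\beta)m$. Then $B_1\times B_2\times B_3$ contains at least $\beta^2m^2/2$ zero-sum triples, counted with multiplicity.
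\end{lemma}

\noindent\textit{Proof.} In the first case, every residue has at least $\beta m$ representations as a sum from the two supports, and the bound follows. If the first case fails, every support has size at least $\beta m$, and we may assume that the $B_i$ are sets. Let $r(z)$ count the representations of $z$ in $B_1+B_2$. Pollard (1974) proved that, for integers $1\le t\le\min(|B_1|,|B_2|)$,
$$\sum_z\min\{t,r(z)\}\ge t\min\{m,|B_1|+|B_2|-t\}.$$
The residues outside $-B_3$ contribute at most $t(m-|B_3|)$. The number of zero-sum triples is thus at least $t\min\{|B_3|,\sum_i|B_i|-m-t\}$. Take $t=\lfloor\beta m\rfloor$. \qed

\subsection*{Part 1: Matching almost all entries}

A \textit{fractional matching} of a hypergraph assigns nonnegative weights to its edges so that the \textit{load} of each vertex, the total weight of the edges containing it, is at most $1$. The \textit{codegree} of two vertices is the total weight of the edges containing both. We use the following theorem of Kahn (1996). For each $\zeta>0$ there is $\delta>0$ such that, if a $3$-uniform hypergraph has a fractional matching of total weight $\omega$ with all codegrees at most $\delta$, then it has at least $(1-\zeta)\omega$ disjoint edges.

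\begin{lemma}\label{almost}
Fix a small $\zeta>0$. Three lists of length $N$ with $\Gamma\le g$ contain at least $(1-15\zeta)N$ disjoint edges.
\end{lemma}

\noindent\textit{Proof.} In this proof, the $3N$ entries are distinct vertices of a hypergraph, even when their values coincide.

\step{Step 1: a fractional matching with small weights.} Put $\kappa=8N/(\zeta^3m^2)$. Let $\omega\le N$ be the largest total weight of a fractional matching with all weights at most $\kappa$. By linear programming duality, there are $\varphi_v,\psi_e\ge0$ with
$$\sum_{v\in e}\varphi_v+\psi_e\ge1\ \text{ for all }e,\qquad\sum_v\varphi_v+\kappa\sum_e\psi_e=\omega .$$
Let $q_i(u)$ be the $\lceil uN\rceil$th smallest value of $\varphi$ in list $i$. Apply Lemma \ref{rank} to the three histograms, using (i) if $g=1$ and (ii) if $g=1/2$. Put $U_i=F_i(T_i)$.

Suppose that all $U_i\le1-\zeta$, which has probability at least $1-3\zeta$. Let $B_i$ consist of the $\lceil(U_i+\zeta)N\rceil$ entries of list $i$ with the smallest $\varphi$, and let its support have size $s_im$. By (\ref{bathtub}),
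$$F_i(s_i)\ge U_i+\zeta\ge(1+\zeta)F_i(T_i).$$
Since $F_i$ is concave and $F_i(0)=0$, this gives $s_i\ge(1+\zeta)T_i$. Lemma \ref{count} with $\beta=\zeta/2$ now gives $\zeta^2m^2/8$ edges, each with $\psi_e\ge1-\sum_iq_i(U_i+\zeta)$. As $\kappa\sum_e\psi_e\le N$, we obtain $\sum_iq_i(U_i+\zeta)\ge1-\zeta$. Taking expectations,
$$\omega\ge N\sum_i\int_0^1q_i\ge(1-3\zeta)(1-\zeta)N\ge(1-4\zeta)N .$$

\step{Step 2: large populations.} Suppose that $N\ge3m/\zeta$. Merge equal entries within each list and drop the bound $\kappa$. The resulting linear program has at most $3m$ capacity constraints, so some optimal solution has at most $3m$ nonzero weights. Rounding these down loses at most $\zeta N$, which proves the lemma in this case. From now on $N<3m/\zeta$, so that $\kappa\le24/(\zeta^4m)$.

\step{Step 3: pairs with large codegree.} Frequent values can create large codegrees. We round these separately, in the spirit of Kahn and Kayll (1997).

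Average the optimal fractional matching over all permutations of equal entries within each list, and multiply it by $1-\zeta$. Call the result $w$. Write $n(v)$ for the multiplicity of the value of $v$ in its list. If $\{u,v,z\}$ is an edge, then by symmetry the codegree of $u,v$ is at most
\begin{equation}\label{codeg}
\min\{1/n(u),\ 1/n(v),\ \kappa n(z)\}.
\end{equation}
Fix a decreasing sequence of $\lceil1/\zeta\rceil+1$ positive constants, each sufficiently small in terms of $\zeta$ and its predecessor. For some consecutive terms $\delta_1>\delta_2$, the edges whose largest codegree lies in $(\delta_2,\delta_1]$ have total weight at most $\zeta N$. Discard these edges.

Call a pair \textit{heavy} if its original codegree exceeds $\delta_1$. Call a remaining edge heavy if it contains a heavy pair, and \textit{light} otherwise. By (\ref{codeg}), both members of a heavy pair have multiplicity below $1/\delta_1$. An entry that completes the pair to an edge has multiplicity above $\delta_1/\kappa$, and we call it a \textit{hub}. For large $m$, no hub belongs to a heavy pair. The hubs take at most $J$ values $c_1,\dots,c_J$, where $J$ depends only on $\zeta$ and $\delta_1$.

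In the graph of heavy pairs, each step changes a value $x$ to some $-c_j-x$. A ball of radius $k$ therefore has at most $6(2k+1)^J/\delta_1$ vertices. Grow a ball until the next layer would increase its size by a factor of at most $1+\zeta$. By the polynomial bound, this happens at a bounded radius. Delete that layer, set the ball aside, and repeat in the rest of the graph. We delete at most $3\zeta N$ vertices, and all remaining components have size at most some $C=C(\zeta,\delta_1)$.

If a component has an odd cycle through the value $x$, then $2x=\sum_jk_jc_j$ with $|k_j|\le C$. Only boundedly many values $x$ satisfy such an equation. After deleting boundedly many more vertices, all components are bipartite. Discard all edges through deleted vertices. Also discard the light edges that meet a component twice, whose total weight is at most $3NC\delta_2\le\zeta N$. The remaining weight is at least $(1-11\zeta)N$.

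\step{Step 4: rounding.} Regard each entry outside the graph as a component by itself. The remaining weights on heavy pairs form a fractional matching of a bipartite graph, and hence a convex combination of matchings. Independently in each component, sample a matching with these marginal probabilities. Also mark each hub independently, with probability equal to its load from heavy edges.

For each type and value of a hub, the number of marked hubs and the number of sampled pairs that need such a hub have the same mean. Both have variance $O(N)$. So, in expectation, all but $O(\sqrt N)$ sampled pairs can be completed by distinct marked hubs.

Call a vertex \textit{free} if it is neither marked nor in a sampled pair. The probability $p_v$ of being free exceeds the load of $v$ from light edges by at least $\zeta$. For a light edge $e$, put
$$w'(e)=w(e)\prod_{v\in e}\frac{1\{v\text{ is free}\}}{p_v}.$$
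Then $Ew'(e)=w(e)$, and the codegrees of $w'$ are at most $\delta_2/\zeta^3$.

Given that $v$ is free, its load under $w'$ is at most $\zeta^{-3}$ and has mean at most $1-\zeta$. Its variance is at most $2C\delta_2/\zeta^6$. Indeed, the term of a given edge through $v$ is independent of the terms of the other edges through $v$, except for edges of total $w$-weight at most $2C\delta_2$. By Chebyshev's inequality, discarding all edges through vertices of load above $1$ loses expected weight at most $6NC\delta_2/\zeta^{11}\le\zeta N$. Kahn's theorem applies to what remains. Together with the completed heavy pairs, this gives a matching of expected size at least $(1-15\zeta)N$. \qed

\subsection*{Part 2: Gadgets}

For a set $W$ of vertices, let $W_i$ be its set of values of type $i$. For $0<\alpha<1$, call $W$ \textit{$\alpha$-rich} if $|W|\ge(3-g+\alpha)m$. In that case $|W_i|\ge\alpha m$ and $|W_i|+|W_j|\ge(1+\alpha)m$, so
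\begin{equation}\label{pigeon}
\text{every residue has at least $\alpha m$ representations in $W_i+W_j$, for $i\ne j$.}
\end{equation}
Removing at most $\alpha m/2$ vertices leaves an $\alpha/2$-rich set. We use this repeatedly to keep our choices disjoint.

\begin{lemma}\label{switch}
Let $W$ be $\alpha$-rich. Let $P,P'$ be disjoint pairs of vertices that have the same two distinct types and the same sum. There is a set $S\subset W$, of size bounded in terms of $\alpha$, such that $S+P$ and $S+P'$ are both matchable.
\end{lemma}

\noindent\textit{Proof.} Say $P=\{(1,a),(2,b)\}$ and $P'=\{(1,a'),(2,b')\}$. Put $d=a-b'=a'-b$ and $D=W_2\cap(W_1-d)$. Call $x$ and $y$ neighbors if $-(x+y+d)\in W_3$.

It suffices to find a bounded path $b'=x_0,x_1,\dots,x_k,x_{k+1}=b$ with distinct $x_1,\dots,x_k\in D$ and distinct labels $z_l=-(x_l+x_{l+1}+d)\in W_3$. Given such a path, let $S$ consist of $(1,x_l+d)$ and $(2,x_l)$ for $1\le l\le k$, and $(3,z_l)$ for $0\le l\le k$. The edges $(x_l+d,x_{l+1},z_l)$ then sum to $S+P$, and the edges $(x_{l+1}+d,x_l,z_l)$ sum to $S+P'$.

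If $g=1/2$, then $b$ and $b'$ have at least $m-2(3m-|W|)>0$ common neighbors in $D$. We take $k=1$, and the two labels differ because $b\ne b'$.

If $g=1$, then $|D|+|W_3|\ge(1+\alpha)m$, so each residue has at least $\alpha m$ neighbors in $D$. Let $D_1$ be the set of neighbors of $x_0$ in $D$. Let $D_{l+1}$ be the set of elements of $D$ with at least $\sqrt m$ neighbors in $D_l$. We claim that
$$|D_{l+1}|\ge\min\{|D|-\alpha m/2,\ |D_l|+\alpha m/2\}.$$
At the first failure, the sets $D_l$, $D\setminus D_{l+1}$ and $W_3+d$ would satisfy Lemma \ref{count} with $\beta=\alpha/4$. But they span at most $m^{3/2}$ zero-sum triples, a contradiction.

For $k=\lceil2/\alpha\rceil$, it follows that $|D_k|\ge|D|-\alpha m/2$, so $b$ has at least $\alpha m/2$ neighbors in $D_k$. Choose $x_k\in D_k,\dots,x_1\in D_1$ in this order. Each choice has at least $\sqrt m$ candidates. We exclude the $O(k)$ candidates that equal $x_0$, repeat a point, or repeat an earlier label. The last two labels $z_0,z_1$ differ because $x_2\ne x_0$. \qed

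\begin{lemma}\label{gadget}
Let $W$ be $\alpha$-rich, and let $H$ be a null multiset with at most $s$ elements. There is a set $S\subset W$, of size bounded in terms of $\alpha$ and $s$, such that $S$ and $S+H$ are both matchable.
\end{lemma}

We call $S$ a \textit{gadget} for $H$.

\medskip\noindent\textit{Proof.} We maintain a null multiset, initially $H$. Let $W'$ denote $W$ without $H$ and without the vertices chosen so far. It is always $\alpha/2$-rich.

While the multiset has at least six elements, select from it three pairs $P_1,P_2,P_3$, using six different elements, where $P_i$ has types $i$ and $i+1$ modulo $3$. Let $s_i$ be the sum of $P_i$, and put $B_i=W_i'\cap(s_i-W_{i+1}')$. Each $B_i$ has size at least $\alpha m/2$, and their total size is at least $(3-2g+\alpha)m$. Lemma \ref{count} with $\beta=\alpha/2$ gives at least $\alpha^2m^2/8$ edges $(x_1,x_2,x_3)$ with $x_i\in B_i$. For all but at most $3m$ of them, the pairs $P_i'=\{(i,x_i),(i+1,s_i-x_i)\}$ are disjoint.

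Choose such an edge. For each $i$, take a set from Lemma \ref{switch} for $P_i$ and $P_i'$, using new vertices. Replace each $P_i$ by $P_i'$ in the multiset, and set the edge $(x_1,x_2,x_3)$ aside. The multiset stays null and loses three elements. At the end it is empty or an edge.

Let $S$ be the union of all new pairs and all sets from Lemma \ref{switch}. Matching each of these sets with its new pair shows that $S$ is matchable. Matching each with its old pair leaves only the edges set aside and the final multiset, so $S+H$ is matchable. \qed

\subsection*{Part 3: The reserve}

\begin{lemma}\label{reserve}
For $\alpha,\gamma\in(0,1)$ there is $\eta>0$ with the following property. Every $\alpha$-rich set $W$ contains a matchable set $R$ with $|R|\le\gamma m$ such that, for every balanced multiset $L$ with $|L|\le\eta m$, the multiset $R+L$ is a sum of edges and one triple.
\end{lemma}

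\noindent\textit{Proof.} In this proof, ``bounded'' means bounded in terms of $\alpha$ alone.

\step{Step 1: translations.} By (\ref{pigeon}), $W$ contains at least $\alpha^2m^2$ of the $m^2$ edges. Draw independent uniform edges $t^1,\dots,t^M$. Call an edge $x$ \textit{good} if $x+t^j$ lies in $W$ for at least $22$ indices $j$. For a suitable bounded $M$, each edge is good with probability at least $1-\alpha/1000$. We can thus fix the $t^j$ so that at most $\alpha m^2/500$ edges are not good, and so that $t_i^1,\dots,t_i^M$ are distinct for each $i$.

Put $\mathcal T=\{0,t^1,\dots,t^M\}$. Let $U$ be the set of residues $x$ such that at least $0.9m$ of the edges with first coordinate $-x$ are good. At most $\alpha m/50$ residues lie outside $U$.

\step{Step 2: a sparse set of values.} A \textit{request} consists of a set of parameters $u\in\Z_m$ and at most four maps of the form $u\mapsto\pm u+c$. We use two kinds.
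\begin{itemize}
\item[(a)] For $i\ne j$ and $s\in\Z_m$, take the $u$ with $u\in W_i\cap U$ and $s-u\in W_j\cap U$. The images are $u$ and $s-u$.
\item[(b)] For $x,y,z\in U$, take the $u$ for which $y-u$ and $x+z+u$ lie in $U$ and the edges
\begin{equation}\label{merge}
(-x,\,-u,\,x+u),\qquad(-y,\,u,\,y-u),\qquad(-z,\,-x-u,\,x+z+u)
\end{equation}
are good. The images are $u$, $x+u$, $y-u$ and $x+z+u$.
\end{itemize}
Each request has at least $\alpha m/2$ parameters, and there are $O(m^3)$ requests.

Let $\theta>0$ be a small constant, chosen in Step 4. Form $\Omega$ by including each pair $\{x,-x\}$ with $2x\ne0$ independently with probability $\theta$. For a given request, consider the number of parameters all of whose images lie in $\Omega$. Its mean is at least $\theta^4(\alpha m/2-8)$, and each pair affects it by at most $8$. By the bounded differences inequality and a union bound, we can fix $\Omega$ so that $|\Omega|\le2\theta m$ and this number is at least $\theta^4\alpha m/4$ for every request.

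\step{Step 3: generators.} For each pair $\{x,-x\}\subset\Omega$, introduce one formal symbol, and write it and its negative as $[x]$ and $[-x]=-[x]$. Vertices are also regarded as symbols. On integer combinations of symbols, define an additive \textit{invariant} with values in $\{\Z^3/\Z(1,1,1)\}\times\Z_m$ by
$$\iota(i,x)=(e_i,x),\qquad\iota([x])=(0,x),$$
where $e_i$ is the $i$th unit vector. A multiset of vertices is null exactly when its invariant vanishes. For $t\in\mathcal T$ and $x\in\Omega^3$, put
$$\sigma_{i,t}(x_i)=(i,x_i+t_i)-[x_i],\qquad d_t(x)=\sum_{i=1}^3\sigma_{i,t}(x_i).$$
Each $d_t(x)$ has invariant zero.

Fix a graph on $\Omega$ of bounded degree in which each $B\subset\Omega$ has at least $c\min(|B|,|\Omega\setminus B|)$ boundary edges, for an absolute constant $c>0$ (see Hoory et al., 2006). Let $\mathcal D$ consist of the vectors $\pm d_t(x)$ for which $x_1,x_2,x_3$ are pairwise equal or adjacent. Its size is at most a bounded multiple of $|\Omega|$, and each symbol occurs in boundedly many of its members.

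\step{Claim.} Consider any sum of vectors $d_t(x)$ in which each element of $\Omega$ is used as a coordinate at most $8$ times. It equals $\sum_{d\in\mathcal D}n_dd$ for integers $0\le n_d\le K$, where $K$ is bounded.

To see this, treat each $t$ separately. Let $n_i(y)$ count the uses of $y$ as an $i$th coordinate. The terms with translation $t$ add up to
$$\sum_yn_1(y)\,d_t(y,y,y)+\sum_{i=2}^3\sum_y\{n_i(y)-n_1(y)\}\,\sigma_{i,t}(y).$$
The function $n_i-n_1$ has total zero and absolute value at most $8$. By the max-flow min-cut theorem, it is the divergence of an integer flow on the graph with values at most $\lceil8/c\rceil$. For adjacent $y,y'$, the vector $\sigma_{i,t}(y)-\sigma_{i,t}(y')$ is a difference of two members of $\mathcal D$ with coordinates in $\{y,y'\}$. Since $\mathcal D=-\mathcal D$, the claim follows.

\step{Step 4: construction of $R$.} Let $Z$ be the set of vertices of $W$ of the form $(i,x+t_i)$, with $x\in\Omega$ and $t\in\mathcal T$. Split each $d\in\mathcal D$ into positive and negative parts, $d=d^+-d^-$. Introduce a new symbol $d^\circ$ with invariant $-\iota(d^+)$. For each $z\in Z$, introduce a new symbol $z^\circ$ with invariant $-\iota(z)$. The multisets $d^++d^\circ$, $d^-+d^\circ$ and $z+z^\circ$ have invariant zero, and we call them \textit{blocks}. Put
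$$\mathcal M=K\sum_{d\in\mathcal D}(d^++d^\circ)+\sum_{z\in Z}(z+z^\circ).$$
Each symbol has bounded multiplicity in $\mathcal M$ and belongs to boundedly many blocks.

Represent the occurrences of symbols in $\mathcal M$ by disjoint bounded subsets of $W$ with the same invariants. First represent the occurrence of $z$ in $z+z^\circ$ by $\{z\}$. For any other occurrence, choose a suitable positive number of unused vertices of each type, and use (\ref{pigeon}) for the last two to obtain the right sum.

For each block, and each choice of occurrences in $\mathcal M$ that forms this block, the union of the representatives is null. Choose a gadget for it by Lemma \ref{gadget}, disjoint from everything chosen before. Let $R$ be the union of all representatives and gadgets. The number of vertices used is at most a bounded multiple of $|\Omega|\le2\theta m$. We choose $\theta$ to make it at most $\min(\gamma,\alpha/2)m$. The unused part of $W$ then stays $\alpha/2$-rich, so all these choices are possible.

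Now suppose that a set $Y\subset Z$, viewed as the sum of its elements, equals $\sum_dn_dd$ with $0\le n_d\le K$. Then
$$\mathcal M-Y=\sum_d\big\{(K-n_d)(d^++d^\circ)+n_d(d^-+d^\circ)\big\}+\sum_z(z+z^\circ)$$
is a sum of blocks. So the representatives other than the singletons $\{y\}$, $y\in Y$, can be grouped into blocks. Match each group with its gadget, and match each other gadget by itself. This shows that
\begin{equation}\label{flex}
R\setminus Y\ \text{ is matchable.}
\end{equation}
In particular, $R$ is matchable.

\step{Step 5: absorbing $L$.} Each time we use a request, we select a parameter whose images lie in $\Omega$. These images and their negatives form a \textit{batch}. We require that no member of the new batch differ from a member of an earlier batch by any $t_i-t_i'$, with $t,t'\in\mathcal T$. Each earlier batch excludes boundedly many parameters, and we shall need $3|L|+3$ batches. By Step 2, the selection is possible if $\eta$ is small.

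Using requests of kind (a), complete each element of $L$ to an edge with two vertices of $Z$. With two more such requests, choose a triple $Q\subset Z$ that has the same sum as $L$: the first request supplies one vertex, and the second supplies the other two. All the vertices selected are distinct, and they form a null set $Y_0$. Group $Y_0$ arbitrarily into triples.

Call the values of $Y_0$, with multiplicity, \textit{open}. They lie in $U$ and sum to zero. While there are three open values $x,y,z$, use their request of kind (b) and record the three edges (\ref{merge}). Then replace $x,y,z$ by the open values $y-u$ and $x+z+u$. The open values still lie in $U$ and sum to zero, so the last two are negatives of each other. Hence the coordinates of the triples of $Y_0$ and of the recorded edges split into pairs $\{v,-v\}$. Each batch accounts for at most $8$ of these coordinates.

Finally, replace each recorded edge $x$ in turn by a translate $x+t^j$ that lies in $W$ and is disjoint from $Y_0$ and from the earlier translates. A coordinate can collide only with one of the at most $7$ other coordinates from its batch, and each such collision excludes at most one $j$. At most $21$ indices are excluded, so a choice exists because $x$ is good.

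Let $Y\subset Z$ be the union of $Y_0$ and these translates. Add the vectors $d_t(x)$ over all the triples above, with $t=0$ for the triples of $Y_0$. The formal symbols cancel in pairs, so the sum is $Y$. By the claim and (\ref{flex}), $R\setminus Y$ is matchable. The rest of $R+L$ consists of the translates, the edges through the elements of $L$, and $Q$. \qed

\subsection*{Part 4: Completion of the proof}

We may assume that $\varepsilon<1$. Let $r=\lceil\varepsilon N/(12m)\rceil$, so that $\varepsilon N/12\le rm\le2N$. Let $W$ be the set of vertices with multiplicity at least $r$. Outside $W$, each histogram density is below $\varepsilon/12$. By (\ref{support}),
$$3-g+\varepsilon\le3-\Gamma\le|W|/m+\varepsilon/4,$$
so $W$ is $\varepsilon/2$-rich.

Take $R$ and $\eta$ from Lemma \ref{reserve} with $\gamma=\varepsilon/16$, and remove $r$ copies of $R$ from the lists. This removes at most a fraction $\varepsilon/24$ of each list, and changes each histogram by at most $\varepsilon/12$ in $L^1$. Since $|G(f)-G(f')|\le\int|f-f'|\,d\lambda$, the remaining lists have Gini sum at most $g$.

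By Lemma \ref{almost}, we can match all but at most $\eta\varepsilon N/24\le r\eta m/2$ of the remaining entries. Split the unmatched entries into balanced multisets $L_1,\dots,L_r$, each of size at most $\eta m-3$. The first copy of $R$ absorbs $L_1$ and leaves one triple. The second copy absorbs $L_2$ together with that triple, and so on. In the end, everything is matched except one triple. The total sum is zero, so this triple is also an edge.

\subsection*{Part 5: Sharpness}

In both examples, we change one entry to make the total sum zero. This affects $\Gamma$ by $o(1)$ as $m\to\infty$.

For prime $m$, fix $c<2/3$, and let each list be $1,\dots,N$ with $N=\lfloor cm\rfloor$. Represent residues by $1,\dots,m$. Every edge then has integer sum at least $m$. All entries together have sum at most $3N(N+1)/2+m$, which is less than $Nm$ for large $m$. So no partition exists, while $\Gamma\to3(1-c)$. This limit is arbitrarily close to $1$.

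For even $m$, fix $k$, and let each list contain every odd residue $2k+1$ times and every even residue $k$ times. An edge has at most two odd entries, but the lists contain at least $2N+m/2-1$ odd entries. So no partition exists, while $\Gamma\to3(k+1)/(6k+2)$. This limit is arbitrarily close to $1/2$. \qed

\end{document}
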